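# Coalitional Cutting-Plane Methods for Payoff-Based Learning in Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We study repeated play of a monotone game with unbounded action spaces, where each player sees only its own exact payoff, once per round. The known rate for strongly monotone games in this setting is $\tilde{\mathcal O}(n^{-2/3})$. We give a rule under which the actions played converge almost surely at rate $\exp(-cn/(D\log 2D)^2)$, where $D$ is the total dimension and $c$ is a universal constant. The players need no information about the game, and the exponent does not depend on its condition number. If $D$ is known, the rate improves to $\exp(-cn/D^2)$, an exponent that is optimal up to a factor $\log D$ even for centralized algorithms. In merely monotone games, a variant converges to the least-norm equilibrium with a residual that decays faster than every polynomial. The players achieve this by discovering who influences whom, signalling through payoffs, and running cutting-plane methods in coalitions.

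## 1 Introduction

In many multi-agent systems a participant knows neither the rules nor the other participants, and observes only its own reward. Learning an equilibrium from this feedback is especially delicate when actions and payoffs are unbounded.

Anonymous (under review) introduced the simultaneously perturbed optimistic gradient method (SPOG) for this setting. Its iterate $X_n$ converges almost surely in monotone games. In strongly monotone games, $\mathbb E\|X_n-x^\star\|^2=\tilde{\mathcal O}(n^{-2/3})$. On compact action spaces, Huang and Hu (2023) obtain $\mathcal O(n^{-1+\varepsilon})$.

Better gradient estimates can take such methods only so far. Even with perfect gradients, their worst-case exponent deteriorates with the condition number, and their rate is polynomial under mere monotonicity. Cutting-plane methods have neither defect, but they need the whole pseudo-gradient in one place. Players could pool it by signalling through payoffs. The difficulty is that influence in a general game can be one-way, arbitrarily weak, and present only when third parties take particular actions. We show that this costs nothing in the exponent.

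| Method | Actions | Monotone | Feedback | Rate |
|---|---|---|---|---|
| Drusvyatskiy et al. (2022) | Compact | Strong | One payoff | $\mathcal O(n^{-1/2})$ |
| Huang and Hu (2023) | Compact | Strong | One payoff | $\mathcal O(n^{-1+\varepsilon})$ |
| SPOG | Unbounded | Strong | One payoff | $\tilde{\mathcal O}(n^{-2/3})$ |
| **Theorem 4.2**, $D$ known | Unbounded | Strong | One payoff | $\mathcal O(e^{-cn/D^2})$ |
| Cai and Zheng (2023) | Compact | Mere | Exact gradient | $\mathcal O(n^{-1})$, gap |
| SPOG | Unbounded | Mere | One payoff | No rate |
| **Theorem 4.1(a)** | Unbounded | Mere | One payoff | $\mathcal O(e^{-n^{1/4}})$, squared residual |

Table 1: Convergence rates, in squared distance unless indicated.

**Our contributions in relation to earlier work.**

1. We develop the coalitional cutting-plane method (CCP). In strongly monotone games its actual play converges exponentially, with an exponent that depends on the dimension alone (Theorem 4.2).
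2. We give superpolynomial rates in all $N$-player monotone games covered by SPOG. The rate is exponential for labelled players with smooth payoffs (Theorem 4.1).
3. To calibrate the first result, we include a lower bound that matches its exponent up to logarithms (Theorem 4.3).

Section 2.3 discusses related work and credits the ideas we borrow.

## 2 Preliminaries

### 2.1 Monotone Games

Player $i\in\{1,\dots,N\}$ chooses $x_i\in\mathbb R^{D_i}$ and has a differentiable payoff $u_i:\mathbb R^D\to\mathbb R$, where $D=\sum_iD_i$. The pseudo-gradient is $v=(\nabla_{x_i}u_i)_i$. We write $[M]=\{1,\dots,M\}$, and $c$ denotes a positive universal constant that may change from line to line.

**Definition 2.1.** A map $v$ is *$\mu$-monotone* if $\langle v(x)-v(x'),x-x'\rangle\le-\mu\|x-x'\|^2$ for all $x,x'$. It is *$\kappa$-regular* if it is $1$-monotone and $\kappa$-Lipschitz.

A regular map $F$ has a unique zero and satisfies
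$$\|x-x'\|\le\|F(x)-F(x')\|.\tag{1}$$
If $v$ is $\kappa$-regular, so is $x_C\mapsto v_C(x_C,y_{-C})$ for every set $C$ of coordinates and every $y$.

### 2.2 Solution Concepts and Feedback

The Nash equilibria of a monotone game are the zeros of $v$. We keep the hypotheses under which SPOG was analyzed.

**Assumption 1.** (i) $v$ is $L$-Lipschitz. (ii) $v$ is $\mu$-monotone with $\mu\ge0$. (iii) An equilibrium exists. (iv) $\|\nabla u_i(x)\|\le G(1+\|x\|)$ for all $i,x$.

The equilibria form a closed convex set, whose least-norm element we call $x^\star$. If $\mu>0$, it is the only equilibrium and $\|x^\star\|\le G\sqrt N/\mu$.

In round $n$ a profile $Z_n$ is played, and player $i$ observes $u_i(Z_n)$. Each player runs one copy of our rule per coordinate, and we call these $D$ copies *agents*. From now on, agent $j$ controls a scalar $x_j$, observes its owner's payoff $u_j$, and has $v_j=\partial_ju_j$.

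An *anonymous* agent knows only the round number, its own history and its private randomness. A *labelled* agent also knows $D$ and has a distinct label in $[D]$. We count rounds, not computation.

### 2.3 Related Work

**First-order feedback.** Cai and Zheng (2023) obtain a last-iterate gap of $\mathcal O(1/n)$. The center-of-gravity method is due to Levin (1965) and Newman (1965). Centralized cutting-plane methods for variational inequalities include those of Lüthi (1985) and Anagnostides et al. (2025), and Lemma 2.2 is a routine result of this kind. Tsitsiklis and Luo (1987) exchange rounded gradients over a given communication link.

**Zeroth-order feedback.** In compact strongly monotone games, the $n^{-1/3}$ rate of Bravo et al. (2018) was improved to $n^{-1/2}$ by Drusvyatskiy et al. (2022). Huang and Hu (2023) and SPOG, the closest works to ours, go further by using the previous payoff as a baseline. Tatarenko and Kamgarpour (2019) handle mere monotonicity by Tikhonov regularization, as we do.

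**Signalling.** Hart and Mansour (2010) treat uncoupled learning as communication, and Boursier and Perchet (2019) signal through collisions in multi-player bandits. In those works the channel is given, whereas ours must be found and need not exist. Our random-access schedule adapts the geometric transmission probabilities of Bar-Yehuda et al. (1992).

**Lower bounds.** The polynomial lower bounds of Shamir (2013) concern noisy payoffs. For exact values, Kerger (2026), Zhang et al. (2026) and Dorn et al. (2026) prove bounds that are quadratic or nearly quadratic in the dimension. Our proof uses a nearly square Gaussian matrix, as in Braverman et al. (2020), and a correlation argument similar in spirit to that of Childs (2026). Repeating a hard instance across scales goes back to Nemirovski and Yudin (1983).

### 2.4 The Finite-Difference Estimator

Playing $x$ and $x+he_j$ gives agent $j$ the *reading*
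$$\hat v_j(x)=\frac{u_j(x+he_j)-u_j(x)}h.$$
If $v$ is $\kappa$-Lipschitz, then $|\hat v_j(x)-v_j(x)|\le\kappa h$.

### 2.5 Cutting Planes and the Role of Communication

Let $F:\mathbb R^m\to\mathbb R^m$ be $\kappa$-regular, with $m\le M$ and $\|F(0)\|_\infty\le b$. Fix a target $\tau\in(0,b]$, and let $P_1$ be the ball of radius $2Mb$ about $0$.

At iteration $t$, let $\xi_t$ be the centroid of $P_t$ and obtain $g_t$ with $\|g_t-F(\xi_t)\|\le\tau/(8\kappa)$. Stop if $\|g_t\|\le\tau/2$. Otherwise set
$$P_{t+1}=P_t\cap\{\xi:\langle g_t,\xi-\xi_t\rangle\ge0\}.\tag{CP}$$

**Lemma 2.2.** *CP stops within $\mathcal O(m\log(2\kappa Mb/\tau))$ iterations, at a point where $\|F\|\le\tau$.*

A group of agents runs CP with $\xi$ as its displacement from its current action. The vector $g_t$ consists of their readings, rounded to the nearest multiple of $\tau/(8\kappa M)$. This is accurate enough when $h\le\tau/(16\kappa^2M)$. Each rounded reading takes one of $\mathcal O(\kappa^2M^2b/\tau)$ values, and these are all the group needs to share.

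## 3 Coalitional Cutting Planes

CCP runs in *epochs*. The public parameters of an epoch are an integer $M\ge2$, a number $\kappa\ge1$, a floor $\epsilon>0$, a ceiling $r\ge16\epsilon$, a query radius $h\le\epsilon/(16\kappa^2M)$, and a time budget $T$. Each agent holds a label in $[M]$.

The epoch is *valid* if the labels are distinct and $v$ is $\kappa$-regular. We describe a valid epoch and identify agents with labels. The set $\mathcal A\subseteq[M]$ of labels in use is unknown. An agent that meets an unreadable message or an out-of-range number substitutes a default and keeps to the timetable. The rule is therefore defined in invalid epochs too.

An epoch has $S=2M^2$ *stages*. Stage $s$ starts with a base profile $y^s$ and a directed graph $H_s$ on the agents, where $H_0$ has no edges. The *coalitions* are the strongly connected components of $H_s$, and $C_s(j)$ is the one containing $j$. Each coalition $C$ chooses $y_C^{s+1}$ as an approximate equilibrium of its subgame against $y^s_{-C}$.

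**Probing.** For $j\in[M]$ and $0\le k\le M$, define a profile $w^s_{j,k}$ as follows. Agent $l$ plays $y_l^{s+1}$ if $l\le k$ or $j\in C_s(l)$, and plays $y^s_l$ otherwise. At the end of the stage, the agents play every $w^s_{j,k}+\sigma he_j$ with $\sigma\in\{0,1\}$.

For $k\ge1$, the *slot* $(s,j,k,\sigma)$ is the pair
$$w^s_{j,k-1}+\sigma he_j,\qquad w^s_{j,k}+\sigma he_j.$$
These profiles differ at most in the action of $k$. The slot is *live* if the two payoffs of $j$ differ by at least $h^2$. Adding an edge $k\to j$ for each live slot turns $H_s$ into $H_{s+1}$.

**Replay.** Only $j$ knows whether its slots are live, so the agents replay all of them. An *exchange* spends one round on each slot of the earlier stages of the epoch. The sender $k$ picks one of its two actions according to a bit, and everyone else repeats its old action. This carries one bit along every edge of $H_s$.

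**Lemma 3.1.** *In a "broadcast" of $B=4M^6$ rounds, each agent delivers one bit to every agent reachable from it in $H_s$. After $M+1$ broadcasts, each agent knows its coalition.*

**Sharing time.** The $T$ rounds allotted to solving subgames cycle through three lanes.

- The *broadcast lane* runs broadcasts back to back. Here agents listen only to slots within their own coalition.
- The *private lane* assigns its rounds to the labels cyclically. Only the coalition containing the current label may leave $y^s$.
- The *shared lane* follows a public periodic sequence of sets $R_t\subseteq[M]$. Only coalitions that meet $R_t$ may leave $y^s$.

The frequencies of $(R_t)$ are the probabilities of a random set $R$. If $D$ is known, $R$ contains each label independently with probability $1/D$. Otherwise, draw $l\in[\lceil\log_2M\rceil]$ with probability proportional to $l^{-2}$, and use $2^{-l}$ in place of $1/D$. All these probabilities are rational, so such a sequence exists.

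Whenever $j\in A\subseteq[M]$ and $|A|\le D$,
$$\mathbb P(R\cap A=\{j\})\ge\pi:=\begin{cases}1/(eD)&\text{if $D$ is known,}\\ c/(D\log^22D)&\text{otherwise.}\end{cases}\tag{2}$$
The second case follows by considering $l=\max\{1,\lceil\log_2D\rceil\}$.

**Agreeing on a scale.** Each $j\in C$ reads $\hat v_j(y^s)$ in the private lane. It broadcasts the least integer $l_j\ge0$ with $|\hat v_j(y^s)|+\epsilon\le2^{l_j}\epsilon$. Put $b=2^{\max_jl_j}\epsilon$ and $a_C=\|v_C(y^s)\|_\infty$. Then
$$\max\{a_C,\epsilon\}\le b\le2a_C+4\epsilon.\tag{3}$$

**The plain solver.** Given $\Lambda\ge3$, the coalition runs CP with bound $b$ and target $\tau=\max\{b/(2\Lambda),\epsilon\}$. It takes readings in the private lane and shares them by broadcast. Here $h=\epsilon/(16\kappa^2M)$.

**The fast solver.** Broadcasts are too slow for the optimal exponent, so this solver builds better channels. It uses numbers $Q$ and $W$ that depend only on $(\kappa,M)$. These and $h$ are fixed in Appendix B.

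A *link* $k\to j$ consists of a stored profile of $C$ and $W$ alternative actions of $k$ that give $j$ pairwise distinct, recorded readings against $y^s_{-C}$. It carries one of $W$ messages in two rounds. The graph of links starts empty in each stage and is known throughout $C$. Its strongly connected components, the *teams*, are ordered so that links between teams point forward.

The coalition maintains a point $x$ and a level $\beta$ with $\|v_C(x)\|_\infty\le\beta$, initially $y^s$ and $b$. It also maintains a guess $A$ for $\mathcal A$, taken from a list of the supersets of $C$ in $[M]$ in order of increasing size. It uses the shared rounds in which $R_t\cap A$ is a single member of $C$. While $\beta>\epsilon$ and time remains, it repeats three steps.

1. *Pass.* Starting from $x$, the teams in turn run CP with bound $Q\beta$ and target $\beta/(4Q)$, each moving to its output. They use shared rounds and pool readings over links. Call the result $x'$.
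2. *Test.* Each $j\in C$ takes a private reading and broadcasts whether $|\hat v_j(x')|\le3\beta/(4Q)$. If this holds for all $j$, accept: set $x\leftarrow x'$ and $\beta\leftarrow\beta/Q$.
3. *Repair.* After a rejection, redo the pass and the test in the private lane. If the test now succeeds, move to the next guess. Otherwise build a new link as in Appendix B.

The output is the last accepted point.

> **Algorithm 1: one epoch of CCP**
>
> For $s=0,\dots,S-1$:
> 1. Identify the coalitions of $H_s$.
> 2. For $T$ rounds, each coalition agrees on a scale and runs its solver, producing $y^{s+1}$.
> 3. Probe, producing $H_{s+1}$.
>
> Return $y^S$ and discard all slots.

An epoch lasts $2M^2(T+\mathcal O(M^7))$ rounds. We use two tunings, and neither involves $\mu$, $L$ or $G$.

**Tuning M (merely monotone games).** A *trial* with parameters $(M,p)$ is one plain epoch from $y^0=0$, applied to the payoffs $2^pu_j-x_j^2/2$. Its other parameters are given in Appendix C.2.

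Phase $k\ge2$ uses $p=2^k$. Labelled agents run one trial with $M=\max\{D,2\}$. Anonymous agents run $2p+1$ trials with $M=k$, drawing fresh uniform labels for each. Each anonymous agent then takes the median of its outputs and clips it to $[-p,p]$. The iterate $X_n$ is the result of the last completed phase, and is $0$ initially.

**Tuning S (strongly monotone games).** Each agent draws $\omega_j$ uniformly from $(0,1]$, once. Labelled agents take $\omega_j=j/D$ instead. Appendix C.3 fixes a sequence $M_k$ that increases slowly to infinity.

Epoch $k\ge2$ uses the fast solver, labels $\lceil M_k\omega_j\rceil$, payoffs $M_ku_j$, and
$$M=M_k,\qquad\kappa=M_k^2,\qquad T=k,\qquad r=1/\epsilon=2^{k^3}.$$
It starts from the previous output (initially $0$), clipped coordinatewise to $[-k,k]$.

## 4 Results and Analysis

### 4.1 Statement of Main Results

We begin with general monotone games. Full proofs of all statements are in the appendices.

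**Theorem 4.1.** *Under Assumption 1 and Tuning M, $X_n\to x^\star$ almost surely. With implied constants depending on the game:*

*(a) for anonymous agents, $\mathbb E\|v(X_n)\|^2=\mathcal O(e^{-n^{1/4}})$;*

*(b) for labelled agents, $\|v(X_n)\|=\mathcal O(e^{-c\sqrt{n/D^9}})$;*

*(c) for labelled agents, if every $\nabla u_i$ is Lipschitz, the variant in Appendix C.2 gives $\|v(X_n)\|=\mathcal O(e^{-cn/D^{13}})$.*

When $\mu>0$ we have $\mu\|X_n-x^\star\|\le\|v(X_n)\|$. Part (a) therefore already replaces the $\tilde{\mathcal O}(n^{-2/3})$ mean squared error of SPOG by a superpolynomial rate. Our main result is faster and concerns the actions actually played.

**Theorem 4.2.** *Under Assumption 1 with $\mu>0$ and Tuning S, anonymous agents satisfy, almost surely and for all $n$,*
$$\|Z_n-x^\star\|\le C_0\exp\Big(-\frac{cn}{D^2\log^22D}\Big).$$
*If the agents know $D$, then*
$$\|Z_n-x^\star\|\le C_0\exp\big(-cn/D^2\big).$$
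*Here $c$ is universal, and $C_0<\infty$ depends only on $D,\mu,L,G$ and $\min_{j\ne l}|\omega_j-\omega_l|$. For labelled agents, the rule and the bound are deterministic.*

*Remark.* The prefactor $C_0$ is extremely large. Labelled agents who know $\mu,L,G$ can trade exponent for a polynomial burn-in. With $\Gamma=21(L/\mu)\max\{D,2\}^2$, the plain solver gives
$$\|Z_n-x^\star\|\le\frac G\mu\,\Gamma^{\mathcal O(D^2)}\exp\Big(-\frac{cn}{D^7\log\Gamma}\Big).\tag{4}$$

**Theorem 4.3.** *There are universal constants $C_1,d_0$ with the following property. Suppose the players split into two sides, each controlling at least $d\ge d_0$ coordinates. For every $n$ and every payoff-based algorithm, even a randomized and centralized one, some game satisfying Assumption 1 with $\mu=1/2$ and $L,G\le C_1d^{12}$ has*
$$\mathbb E\|Z_n-x^\star\|^2\ge d^{-C_1}\exp\big(-C_1n\log d/d^2\big).$$

If no player controls more than two thirds of the coordinates, one can take $d\ge D/3$. For large $D$, the exponent $c/D^2$ is then optimal up to a factor $\mathcal O(\log D)$.

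### 4.2 Within-Stage Analysis

A solver has *gain* $\Lambda$ if, whenever $\|v(y^s)\|_\infty\le r$, every coalition satisfies
$$\|v_C(y_C^{s+1},y^s_{-C})\|_\infty\le a_C/\Lambda+2\epsilon.\tag{5}$$

**Proposition 4.4.** *Consider a valid epoch.*

*(i) The plain solver has gain $\Lambda$ with $T=\mathcal O(M^7\log^2(\kappa M\Lambda)+M^6\log\log(r/\epsilon))$.*

*(ii) There is a function $\Psi(\kappa,M)$ such that, if $T\ge\Psi(\kappa,M)\log\log(r/\epsilon)$, the fast solver has gain $\Lambda=\exp(c\pi T/D)\ge3$.*

*In the private and shared lanes, each member of $C$ stays within $\mathcal O(MQ)\max\{a_C,\epsilon\}$ of its base action, where $Q=1$ in case (i).*

*Sketch of proof.* Each rejection discards a guess or adds a link, so the total cost of rejections does not depend on $T$. An accepted pass gains a factor $Q$ in $\mathcal O(\pi^{-1}D\log Q)$ rounds. The condition number enters this cost only through $Q$, which cancels. See Appendix B. □

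### 4.3 Across-Stage Analysis

Simultaneous best responses need not converge in a monotone game. Here, however, any cycle of influence is detected and forces coalitions to merge.

**Proposition 4.5.** *Put $\Gamma=21\kappa M^2$, $\Theta=\Gamma^{2M^2}$ and $a=\max\{\|v(y^0)\|_\infty,\epsilon\}$. In a valid epoch with gain $\Lambda\ge3$ and $\Theta a\le r$,*
$$\|v(y^S)\|_\infty\le\Theta\max\big\{(3/\Lambda)^{M^2}\|v(y^0)\|_\infty,\ \epsilon\big\}.$$
*Every profile played in the epoch is within $\mathcal O(M^4Q\Theta a)$ of $y^0$.*

*Sketch of proof.* Trace a final residual backward in time. In each stage it either contracts inside a coalition or crosses an edge between coalitions. Acyclicity allows at most $M^2$ crossings in $2M^2$ stages. See Appendix C.1. □

## 5 An Example

The following game shows why old profiles are replayed:
$$u_1=-\tfrac12x_1^2,\qquad u_2=-\tfrac12x_2^2+\tfrac14x_2\sin x_1\sin x_3,\qquad u_3=-\tfrac12x_3^2+\tfrac14x_3\sin x_1\sin x_2.$$
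It is $\frac12$-monotone, with equilibrium $0$. Players 2 and 3 can signal to each other only when $\sin x_1\ne0$, so their channel closes when player 1 reaches equilibrium. They cannot ask for it to be reopened, because nothing they do affects $u_1$. Replay reopens it without a request. Discarding the slots after each epoch lets play converge nonetheless.

## 6 Discussion

With exact payoffs, the best exponent for strongly monotone games is governed by the dimension, and decentralization costs at most logarithmic factors. Several limitations remain.

- CCP needs a common clock and exact payoffs, and all players must follow it. We make no claim about regret or practical efficiency.
- For anonymous agents, the exponential rate is almost sure. In expectation we prove only Theorem 4.1(a).
- Theorem 4.1, like the guarantees for SPOG, concerns the internal iterate $X_n$. The exploratory actions of Tuning M need not converge.
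- We do not close the $\log D$ gap in the exponent, and we do not know whether Theorem 4.1(c) holds under Assumption 1 alone.

## A Cutting Planes and Broadcasts

*Proof of Lemma 2.2.* If CP stops, then $\|F(\xi_t)\|\le\tau/2+\tau/8$. By (1), the zero $\xi^\star$ of $F$ has norm at most $Mb$.

Suppose CP does not stop at iteration $t$, and put $\delta=\|\xi_t-\xi^\star\|$. Then $\kappa\delta\ge\|F(\xi_t)\|\ge3\tau/8$, so $\|g_t-F(\xi_t)\|\le\delta/3$. Regularity gives
$$\langle g_t,\xi^\star-\xi_t\rangle\ge2\delta^2/3,\qquad\|g_t\|\le4\kappa\delta/3.$$
The cut therefore keeps the ball about $\xi^\star$ of radius $\delta/(2\kappa)\ge\tau/(6\kappa^2)$. The ball of radius $\tau/(6\kappa^2)$ about $\xi^\star$ lies in $P_1$, hence in every $P_t$.

By Grünbaum (1960), a halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume. After $t$ cuts we thus have $(1-1/e)^t\ge(\tau/(12\kappa^2Mb))^m$. □

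*Proof of Lemma 3.1.* An exchange takes at most $2SM^2=4M^4$ rounds, and we pad it to this length. The receiver of a live slot decodes by comparing its payoff with the two it recorded.

For each label $i$, run $M$ exchanges. In them $i$ sends its bit, and every other agent sends $1$ exactly when it has already received a $1$ in these exchanges. A $1$ reaches precisely the agents reachable from $i$. This takes $4M^6$ rounds in total.

To find the coalitions, everyone first broadcasts $1$, so each agent learns its ancestors. Everyone then broadcasts its ancestor set, using $M$ bits. Now $j$ knows which of its ancestors have $j$ as an ancestor, and these form $C_s(j)$. □

A path between two members of a coalition stays inside it. Broadcasts within a coalition therefore still work when all other slots are ignored.

## B Proof of Proposition 4.4

Including waiting time, a broadcast costs $\mathcal O(M^6)$ rounds and a private round costs $\mathcal O(M)$. Agreeing on $b$ therefore costs $\mathcal O(M^6\log\log(r/\epsilon))$. By (3), any output with residual at most $\max\{b/(2\Lambda),\epsilon\}$ satisfies (5).

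**Plain solver.** By Lemma 2.2 there are $\mathcal O(M\log(\kappa M\Lambda))$ iterations. Each uses at most $2M$ private rounds and $\mathcal O(\log(\kappa M\Lambda))$ broadcasts. Displacements are at most $2Mb+h$. This proves (i).

**Constants of the fast solver.** Choose $Q\ge(3\kappa M)^M$ so that $\log Q$ exceeds $M^6$ and the period of each of the finitely many shared schedules with $D\le M$.

In a pass, a rounded reading takes $\mathcal O(\kappa^2M^2Q^2)$ values, independently of $\beta$. Let $W\ge2$ bound the number of partial assignments of such values to the labels. Set
$$h=\frac{\epsilon}{32\kappa^2MQW}.$$
Since $\beta>\epsilon$, this meets the accuracy requirement of Section 2.5. It also gives $\kappa h\le\beta/(4Q)$. An accepted point therefore has $\|v_C(x')\|_\infty\le\beta/Q$, whatever happened during the pass.

**Length of a pass.** In one iteration, a team $I$ spends $2|I|$ rounds on readings. It gathers them at a root along a spanning in-tree of links, and returns the full list along a spanning out-tree. Each message takes two rounds, so the iteration takes at most $6|I|$ rounds.

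Pad the number of iterations to the bound $\mathcal O(|I|\log Q)$ of Lemma 2.2. The timetable then depends only on the link graph, so all members of $C$ know when to play each stored profile. A pass uses $\mathcal O(|C|^2\log Q)$ rounds of its lane.

**Undisturbed passes.** Suppose all outsiders play $y^s$ in the rounds used. If $\|v_C\|_\infty\le\beta'$ at the start of a team's turn, with $\beta\le\beta'\le Q\beta$, then CP applies. By (1), the team's output is within $2M\beta'$ of its starting point. Afterwards $\|v_C\|_\infty\le3\kappa M\beta'$.

Since $Q\ge(3\kappa M)^M$, induction shows that CP applies to every team. Each team thus ends its turn with residual at most $\beta/(4Q)$.

**The true guess is never discarded.** If $A=\mathcal A$, no other coalition may move in the shared rounds used by $C$. The shared and private passes then coincide, and so do their tests. Guesses are ordered by size, so $|A|\le D$ throughout.

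**Building a link.** Suppose the private pass fails the test, and let $j$ be the least agent reporting failure. Then $|v_j(x')|\ge\beta/(2Q)$. At the profile $x''$ where the team of $j$ finished, $|v_j(x'')|\le\beta/(4Q)$. The two profiles differ only in coordinates of later teams, each by at most $2MQ\beta$.

In the private lane, the coalition walks from $x''$ to $x'$ one coordinate at a time. Each coordinate moves in $\lceil64\kappa M^2Q^2W\rceil$ equal steps, and $j$ takes a reading at every point.

Along the leg of some agent $k$, the value $v_j$ changes by at least $\Delta=\beta/(4QM)$. One step changes $v_j$ by at most $\Delta/(8W)$, and each reading has error at most $\Delta/(8W)$. Consecutive readings on this leg therefore differ by at most $3\Delta/(8W)$, while the first and last differ by at least $3\Delta/4$. So the leg has at least $W$ distinct readings.

Agent $j$ broadcasts the label $k$ of such a leg, together with $W$ step indices that have distinct readings. All members store their actions on that leg. This is a link $k\to j$. It is new, because $k$ moved and so belongs to a later team than $j$.

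**Total time.** There are at most $2^M+M^2$ rejections. Each costs a number of rounds bounded in terms of $(\kappa,M)$.

By (2) and $|A|\le D$, the coalition can use a fraction at least $\pi|C|$ of each period of the shared lane. By the choice of $Q$, an accepted pass and its test take $\mathcal O(\pi^{-1}D\log Q)$ rounds in all.

Let $T_0$ bound the time spent on rejections and on agreeing on $b$. When the solver ends, either $\beta\le\epsilon$ or
$$\beta\le bQ\exp\big(-c\pi(T-T_0)/D\big).$$
Here $T_0$ is at most $\log\log(r/\epsilon)$ times a function of $(\kappa,M)$, and $\pi/D$ is bounded below in terms of $M$. Taking $\Psi$ large and decreasing $c$ proves (ii).

Finally, accepted points lie within $2Mb$ of $y^s$ by (1). In any pass, disturbed or not, each agent's CP displacement is at most $2MQb$. Stored profiles lie on walks between such points. With (3), this gives the bound on actions. □

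## C Convergence Proofs

### C.1 Proof of Proposition 4.5

Assume inductively that $\|v(y^{s'})\|_\infty\le r$ for all $s'\le s$. By (1) and (5),
$$\|y_C^{s+1}-y_C^s\|\le4M\max\{a_C,\epsilon\}.\tag{6}$$

Fix $j\in C$. The profiles $w^s_{j,k}$ lead from $w^s_{j,0}=(y_C^{s+1},y^s_{-C})$ to $w^s_{j,M}=y^{s+1}$. Consider the change in $v_j$ at step $k$.

- If neither slot $(s,j,k,\sigma)$ is live, the readings at $w^s_{j,k-1}$ and $w^s_{j,k}$ differ by at most $2h$. So $v_j$ changes by at most $4\kappa h$.
- Otherwise $k$ lies in a coalition $C'\ne C$, and $k\to j$ is an edge of $H_{s+1}$. We write $C'\to C$. By (6), the change is at most $4\kappa M\max\{a_{C'},\epsilon\}$.

Summing, and taking an empty maximum to be zero,
$$\begin{aligned}|v_j(y^{s+1})|&\le\frac{a_C}\Lambda+4\kappa M^2\max_{C'\to C}a_{C'}+7\kappa M^2\epsilon\\&\le\max\Big\{\frac3\Lambda a_C,\ \Gamma\max_{C'\to C}a_{C'},\ \Gamma\epsilon\Big\}.\end{aligned}\tag{7}$$

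Apply (7) backward in time, each time choosing an agent that attains the maximum. Each step does one of three things. It *stays* in the current coalition with factor $3/\Lambda\le1$, *jumps* to another coalition with factor $\Gamma$, or terminates with value $\Gamma\epsilon$.

The partition into coalitions only coarsens. The stages therefore split into at most $M$ intervals on which it is constant. In such an interval $[s_1,s_2]$, a jump at a stage before $s_2$ follows an edge of $H_{s_2}$ backward. The graph of strongly connected components of $H_{s_2}$ is acyclic, so there are at most $M-1$ such jumps. Stage $s_2$ contributes at most one more. Hence there are at most $M^2$ jumps altogether.

It follows that $\|v(y^{s+1})\|_\infty\le\Gamma^{M^2+1}a\le\Theta a\le r$, which closes the induction.

A chain starting at time $S=2M^2$ either terminates, giving at most $\Theta\epsilon$, or has at least $M^2$ stays. This proves the residual bound.

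In probes and replays, each coordinate is within $h$ of a base action of this epoch. Summing (6) and using Proposition 4.4 bounds all actions. □

### C.2 Proof of Theorem 4.1

**One trial.** A trial uses
$$\kappa=4^p,\qquad\Lambda=2^{24p},\qquad\epsilon=4^{-p}/\Theta,\qquad r=4^p\Theta,$$
with $T$ from Proposition 4.4(i). Its pseudo-gradient is $\tilde v(x)=2^pv(x)-x$.

In all late phases, $M\le2^p$, the map $\tilde v$ is $\kappa$-regular, and $\|\tilde v(0)\|_\infty\le4^p$. Then $\Gamma\le2^{9p}$ and $\Theta\le2^{18pM^2}$, and a trial lasts $\mathcal O(M^9p^2)$ rounds.

If the labels are distinct, Proposition 4.5 gives $\|\tilde v(y^S)\|_\infty\le4^{-p}$. By (1), $y^S$ is within $2^{-p}$ of the zero $x^{(p)}$ of $\tilde v$.

Since $v(x^{(p)})=2^{-p}x^{(p)}$, monotonicity gives $\langle x^{(p)},x^{(p)}-x^\star\rangle\le0$, and so $\|x^{(p)}\|\le\|x^\star\|$. Every cluster point of $x^{(p)}$ is thus an equilibrium of norm at most $\|x^\star\|$. Hence $x^{(p)}\to x^\star$. Moreover,
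$$\|v(y^S)\|\le(L+\|x^\star\|)2^{-p}.\tag{8}$$

**Part (a).** Labels collide in a trial with probability at most $D^2/k$. For large $k$, they collide in a majority of the trials with probability at most $2^{2p+1}(D^2/k)^{p+1}\le8^{-p}$. Otherwise each median is within $2^{-p}$ of the corresponding coordinate of $x^{(p)}$.

The Borel–Cantelli lemma gives $X_n\to x^\star$ almost surely. Clipping gives $\mathbb E\|v(X_n)\|^2=\mathcal O(4^{-p}+p^28^{-p})$. If $k$ is the last completed phase, then $n=\mathcal O(k^9p^3)$, so eventually $p\ge n^{1/4}$.

**Part (b).** Now $n=\mathcal O(D^9p^2)$, and (8) applies.

**Part (c).** We let one exchange carry a whole rounded reading. Take a live slot within a coalition. Let $\phi(t)$ be the receiver's regularized payoff when the sender moves a fraction $t\in[0,1]$ of the way between its two actions.

By (6) and the choice of $h$, there is a public integer $\bar p=\mathcal O(M^2p)$ such that, in all late phases:

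- $|\phi(1)-\phi(0)|\ge2^{-\bar p}$;
- $\phi'$ is $2^{\bar p}$-Lipschitz;
- a rounded reading has at most $\bar p$ bits.

Before running CP, the coalition bisects $2\bar p+1$ times on each of its slots. The sender plays the midpoint, and the receiver broadcasts which half has the larger absolute increment.

For a live slot, the final interval $[t_0,t_0+2^{-2\bar p-1}]$ has mean slope at least $2^{-\bar p}$ in absolute value. Hence $|\phi'|\ge2^{-\bar p-1}$ throughout it. The receiver then records $\phi(t_0+\zeta)$, where $\zeta=2^{-4\bar p-4}$.

To send an integer $z\in[0,2^{\bar p}]$, the sender plays $t_0+z\zeta$. By the mean value theorem,
$$\left|\frac{\phi(t_0+z\zeta)-\phi(t_0)}{\phi(t_0+\zeta)-\phi(t_0)}-z\right|\le2^{4\bar p+1}\zeta=\frac18.$$
The receiver recovers $z$ by rounding. So $M^2$ exchanges pool all the readings, and a CP iteration costs $\mathcal O(M^6)$ rounds.

Each receiver has $\mathcal O(M^3)$ slots, so the bisections cost $\mathcal O(\bar pM^3B)=\mathcal O(M^{11}p)$ rounds per stage. A trial now needs $\mathcal O(M^{13}p)$ rounds, and (8) completes the proof. □

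### C.3 Proof of Theorem 4.2

Let $\Psi^+(M)$ be an increasing function that exceeds both $\Psi$ and $3^{M^2}M^7Q\Theta$, evaluated at $\kappa=M^2$. Let $M_k$ be the largest $M\ge2$ with $\Psi^+(M)\le\sqrt k$, or $2$ if there is none.

For epoch $k$, write $\epsilon_k$ for the floor, $t_k$ for the starting round, and $d_k$ for the distance from its starting profile to $x^\star$.

The $\omega_j$ are almost surely distinct. Hence there is $k_0$, depending only on the quantities listed in the theorem, such that the following hold for $k\ge k_0$.

- The labels are distinct and $M_k\ge\max\{L,1/\mu\}$, so the epoch is valid.
- $\|x^\star\|\le k$, so clipping does not increase the distance to $x^\star$, and $d_k\le2k\sqrt D$.
- The ceiling condition of Proposition 4.5 and the time condition of Proposition 4.4(ii) hold.
- The epoch length satisfies $k\le t_{k+1}-t_k\le3M_k^2k\le3k^{3/2}$.

The scaled pseudo-gradient has norm at most $\kappa d_k$ at the start of the epoch. The two propositions and (1) therefore give
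$$d_{k+1}\le\sqrt k\,\max\big\{e^{-c\pi M_k^2k/D}d_k,\ \epsilon_k\big\}.$$

Put $\gamma=c\pi/(4D)$. We have $t_{k+1}=\mathcal O(k^{5/2})$ and $\epsilon_k=2^{-k^3}$. After enlarging $k_0$,
$$d_{k+1}\le\max\big\{e^{-\gamma(t_{k+1}-t_k)}d_k,\ e^{-\gamma t_{k+1}}\big\}.$$
By induction, $d_ke^{\gamma t_k}\le\max\{1,d_{k_0}e^{\gamma t_{k_0}}\}$ for all $k\ge k_0$.

By Proposition 4.5, every profile played in epoch $k$ is within $\mathcal O(\sqrt k\max\{d_k,\epsilon_k\})$ of $x^\star$. Since $t_{k+1}/t_k\to1$, we obtain $\|Z_n-x^\star\|\le C_0e^{-\gamma n/2}$ from epoch $k_0$ on.

Earlier actions are bounded in terms of $k_0$, because starting points are clipped and scales are encoded with boundedly many bits. They can be absorbed into $C_0$. Substituting the two values of $\pi$ from (2) proves the theorem. □

*Proof of (4).* Divide the payoffs by $\mu$, and take $M=\max\{D,2\}$, $\kappa=L/\mu$ and $\Lambda=\Gamma^4$. Given a public bound $\rho$ on the residual, initially $G/\mu$ at the origin, run a plain epoch with $r=\Theta\rho$ and $\epsilon=\rho\Gamma^{-M^2}/\Theta$.

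By Propositions 4.4 and 4.5, the epoch lasts $\mathcal O(M^9\log^2\Gamma)$ rounds and replaces $\rho$ by $\rho\Gamma^{-M^2}$. Its play stays within $\Gamma^{\mathcal O(M^2)}\rho$ of $x^\star$. Iterating gives (4). □

## D The Lower Bound

Let $m$ be large, and let $Y\in\mathbb R^{m\times(m+1)}$ have independent standard Gaussian entries. Let $\theta$ be a unit vector in its kernel, and put $t=\theta_1^2$. A *measurement* is the exact value of a linear functional of $Y$.

### D.1 One Scale

**Lemma D.1.** *Any estimate $\hat t\in[0,1]$ based on $q\le m^2/20$ adaptive measurements has $\mathbb E(t-\hat t)^2\ge m^{-6}$.*

*Proof.* We may assume the algorithm is deterministic. Let $A$ be $Y$ without its first column, and define
$$f(Y)=\det(A)^2,\qquad\tilde f(Y)=\mathbb E_{Y'}f(Y+\mathrm iY'),$$
where $Y'$ is an independent copy of $Y$. We show that $\tilde f$ correlates with $t$ but hardly at all with $\hat t$.

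*Norm.* Passing from $f$ to $\tilde f$ replaces each monomial by the corresponding Hermite product. So $\tilde f$ is the orthogonal projection of $f$ onto Hermite degree $2m$. Since $\det(A)^2$ is distributed as a product of independent $\chi^2_1,\dots,\chi_m^2$ variables,
$$\mathbb E\tilde f^2\le\prod_{j=1}^mj(j+2)\le((m+1)!)^2.$$

*Correlation with $t$.* Let $\mathsf e_k$ denote the $k$th elementary symmetric function of the eigenvalues of a matrix. Distinct Gaussian minors are orthogonal, and a minor of order $l$ has second moment $l!$. Expanding the determinant in minors therefore gives
$$\tilde f=\sum_{k=0}^m(-1)^{m-k}(m-k)!\,\mathsf e_k(A^\top A).$$

Write $Y^\top Y=U\operatorname{diag}(\lambda)U^\top$, where $U$ is a uniform orthonormal $m$-frame independent of the exchangeable eigenvalues $\lambda_1,\dots,\lambda_m$. A product of $k$ distinct eigenvalues has mean
$$\mathbb E\,\mathsf e_k(YY^\top)\Big/\binom mk=\frac{(m+1)!}{(m+1-k)!}.$$
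Let $U'$ be $U$ without its first row. Then $U'^\top U'$ has eigenvalues $1,\dots,1,t$. By the Cauchy–Binet formula,
$$\begin{aligned}\mathbb E[\tilde f\mid U]&=(m+1)!\sum_k\frac{(-1)^{m-k}}{m+1-k}\,\mathsf e_k(U'^\top U')\\&=(m+1)!\int_0^1(1-s)^{m-1}(t-s)\,ds=\frac{(m+1)!}m\Big(t-\frac1{m+1}\Big).\end{aligned}$$
The variable $t$ has mean $1/(m+1)$ and variance $2m/((m+1)^2(m+3))$. Hence
$$\mathbb E[t\tilde f]=\frac{2\,m!}{(m+1)(m+3)}.$$

*Correlation with $\hat t$.* By Gram–Schmidt we may take the $q$ functionals to be orthonormal, so the answers are independent standard Gaussians. Let $\Pi$ project onto their span. Given the transcript, $Y$ is distributed as $\Pi Y+(I-\Pi)Y''$, with $Y''$ an independent copy.

Given the transcript, $(I-\Pi)(Y''+\mathrm iY')$ is circularly symmetric and independent of $\Pi Y'$. Averaging a polynomial over such a shift leaves its value unchanged. Therefore
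$$\mathbb E[\tilde f\mid\text{transcript}]=\mathbb E_{Y'}f(\Pi Y+\mathrm i\Pi Y').$$

Hadamard's inequality and AM–GM give $|f(Z)|\le(\|Z\|_F^2/m)^m$ for complex $Z$. Also, $\|\Pi Y+\mathrm i\Pi Y'\|_F^2$ has law $\chi^2_{2q}$, whose $m$th moment is at most $(2q+2m)^m$. For $m\ge40$ this gives
$$|\mathbb E[\hat t\tilde f]|\le(2q/m+2)^m\le2^{-m}m!.$$

By Cauchy–Schwarz, for large $m$,
$$\big(\mathbb E(t-\hat t)^2\big)^{1/2}\ge\frac1{m+1}\Big(\frac2{(m+1)(m+3)}-2^{-m}\Big)\ge m^{-3}.\qquad\square$$

Now define a skew-symmetric matrix on $\mathbb R^{2m+1}$ and a vector of norm at most $1$:
$$K=m^{11}\begin{pmatrix}0&Y^\top\\-Y&0\end{pmatrix},\qquad z(K)=(I+K)^{-1}e_1.$$
Let $\nu$ be the law of $K$ conditioned on $\|Y\|\le m$, an event of probability $1-e^{-\Omega(m^2)}$. Put $\ell=m^{12}$, $\rho=m^{-27}$ and $q=\lfloor m^2/60\rfloor$. Under $\nu$ we have $\|K\|\le\ell$.

**Lemma D.2.** *Suppose an algorithm makes $q$ measurements of $K\sim\nu$ and names $2q$ points. With probability at least $m^{-7}$, all of them are at distance at least $\rho$ from $z(K)$.*

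*Proof.* Suppose not, and run the algorithm on an unconditioned $Y$. Draw an independent standard Gaussian vector $g$. For each named point $z'$, one further measurement gives
$$\langle g,(I+K)z'-e_1\rangle=\langle g,(I+K)(z'-z)\rangle.$$
Select the point for which this is smallest in absolute value.

Each of these absolute values is $\|(I+K)(z'-z)\|$ times the modulus of a standard Gaussian. Outside an event of probability $\mathcal O(m^{-7})$, all these moduli lie in $[m^{-9},m]$, we have $\|K\|\le\ell$, and some named point is within $\rho$ of $z$. The singular values of $I+K$ then lie in $[1,2\ell]$. So the selected point is within $2\ell m^{10}\rho=2m^{-5}$ of $z$.

The first block of $z$ is $(I+m^{22}Y^\top Y)^{-1}e_1$, so $|z_1-t|\le(m^{11}\sigma_{\min}(A))^{-2}$. The distance from a row of $A$ to the span of the other rows is the modulus of a standard Gaussian. The least of these distances is at most $\sqrt m\,\sigma_{\min}(A)$. Hence $\sigma_{\min}(A)\ge m^{-9}$ except with probability $\mathcal O(m^{-7})$.

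The first coordinate of the selected point, clipped to $[0,1]$, thus estimates $t$ with mean squared error $\mathcal O(m^{-7})$. It uses $3q\le m^2/20$ measurements, contradicting Lemma D.1. □

### D.2 Proof of Theorem 4.3

Take $m=\lfloor(d-1)/2\rfloor$. The first side controls $x\in\mathbb R^{2m+1}$, and its players receive $-\Phi$. The second side controls $y\in\mathbb R^{2m+1}$, and its players receive $\Phi$. Any spare coordinates $x',y'$ add the known term $\frac12\|x'\|^2-\frac12\|y'\|^2$ to $\Phi$, and we ignore them.

**A localized correction.** Fix a smooth $\chi$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Fix a smooth convex $\psi$ that vanishes on $[0,2]$, has $\psi''>0$ on $(2,7)$, and is affine beyond $7$. With $R=a'\ell$, define
$$\varphi(\xi)=\chi(\|\xi\|/3)\,\xi,\qquad V(\xi)=a\ell\,\chi(2\|\xi\|/R)\,\psi(\|\xi\|).$$
For a matrix $\Delta$ with $\|\Delta\|\le2\ell$, put
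$$E_\Delta(\xi,\eta)=\langle\varphi(\xi),\Delta\varphi(\eta)\rangle-\langle e_1,\varphi(\xi)-\varphi(\eta)\rangle+V(\xi)-V(\eta).$$

The terms involving $\varphi$ contribute $\mathcal O(\ell)$ in operator norm to $\nabla^2_{\xi\xi}E_\Delta$, and only where $3\le\|\xi\|\le6$. There $\nabla^2V\succeq ca\ell I$. Elsewhere $\nabla^2V\succeq0$, except on $R/2\le\|\xi\|\le R$, where its norm is $\mathcal O(a\ell/R)$.

Choose the universal constant $a$ large, and then $a'$ large. Then $\nabla^2_{\xi\xi}E_\Delta\succeq-\frac12I$, and this block vanishes unless $2<\|\xi\|<R$. The same holds for $-\nabla^2_{\eta\eta}E_\Delta$ in terms of $\eta$. The full Hessian has norm $\mathcal O(\ell)$. Finally, $E_\Delta=0$ when both $\|\xi\|$ and $\|\eta\|$ are at least $R$.

**Nesting.** Draw $K_1,K_2,\dots$ independently from $\nu$. Set $K_0=0$, $c_0=0$, $r_l=(\rho/R)^l$ and $c_{l+1}=c_l+r_lz(K_{l+1})$. Define
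$$\Phi^{(k)}(x,y)=\tfrac12\|x\|^2-\tfrac12\|y\|^2+\sum_{l<k}r_l^2\,E_{K_{l+1}-K_l}\Big(\frac{x-c_l}{r_l},\frac{y-c_l}{r_l}\Big).$$
Let $U_l$ be the open ball of radius $Rr_l$ about $c_l$. Then $U_{l+1}$ has radius $\rho r_l$ and lies within distance $2r_l$ of $c_l$.

The annuli $2r_l<\|x-c_l\|<Rr_l$ are therefore disjoint. Hence $\nabla^2_{xx}\Phi^{(k)}\succeq\frac12I$ and $\nabla^2_{yy}\Phi^{(k)}\preceq-\frac12I$, and both have norm $\mathcal O(\ell)$.

For the mixed block, let $l<k$ be the largest index with $x,y\in U_l$. If there is none, the block is zero. Otherwise the earlier terms telescope to $K_l$, term $l$ is $\mathcal O(\ell)$, and the later terms vanish. So the game is $\frac12$-monotone with $L=\mathcal O(\ell)$.

By induction and skew-symmetry, on $U_k\times U_k$ we have
$$\Phi^{(k)}=\tfrac12\|x-c_k\|^2-\tfrac12\|y-c_k\|^2+\langle x-c_k,K_k(y-c_k)\rangle.$$
The equilibrium is thus $(c_k,c_k)$. Since $\|c_k\|\le2$, we may take $G=\mathcal O(\ell)$.

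**Hiding the equilibrium.** Fix the algorithm's random seed. Let $\mathcal E_l$ be the event that, against $\Phi^{(l)}$, none of the first $lq$ profiles has its $x$ or its $y$ in $U_l$. This event depends only on $K_1,\dots,K_l$, and $\mathcal E_0$ is certain.

On $\mathcal E_l$, the first $lq$ rounds against $\Phi^{(l+1)}$ are the same as against $\Phi^{(l)}$, and they avoid $U_{l+1}\subseteq U_l$. Given $K_1,\dots,K_l$, each of the next $q$ payoffs is a known affine function of $K_{l+1}$. Apply Lemma D.2 to the $2q$ points $(x-c_l)/r_l$ and $(y-c_l)/r_l$ played in those rounds. It gives $\mathbb P(\mathcal E_{l+1})\ge m^{-7}\mathbb P(\mathcal E_l)$.

Take $k=\lceil n/q\rceil$ and the game $\Phi^{(k)}$. Averaging over the seed and the matrices,
$$\mathbb E\|Z_n-x^\star\|^2\ge m^{-7k}(\rho/R)^{2k}=m^{-\mathcal O(k)}.$$
Some fixed choice of $K_1,\dots,K_k$ attains at least this average, which proves the theorem. □
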